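# Empirical Bayes Estimation for $L_1$ Regularization: The Exact Order of the Number of Peaks of the Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The empirical Bayes method tunes the lasso by maximizing a marginal likelihood, which is known to be unimodal when the model has one parameter. We determine how complicated this function can be in higher dimensions. Call a local maximum a peak if the log marginal likelihood drops by at least one on each side of it. For $n$ samples and $d$ parameters, the largest possible number of peaks is of exact order $\min(n,d)^{3/2}$. For orthogonal designs, it is of exact order $d^{1/5}$. The corresponding numbers for ridge regression are at most $\min(n,d)$ and one. We also give an explicit grid, whose size is bounded independently of the conditioning of the design, on which the global maximum is nearly attained. Finally, we show that sparse signals in Gaussian noise can give the log marginal likelihood any prescribed shape.

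**key words:** *lasso regression, empirical Bayes, marginal likelihood, multimodality, Laplace prior*

## 1. Introduction

The performance of the lasso [1] depends on its regularization parameter. The empirical Bayes method regards the $L_1$ penalty as a Laplace prior and selects the parameter that maximizes the marginal likelihood [2], [3]. In practice, the maximization is carried out by local methods such as the expectation-maximization (EM) algorithm [3] and stochastic approximation [4]. Their output is governed by the local maxima of the marginal likelihood.

Yoshida and Watanabe [5] proved unimodality for the one-parameter lasso model. They asked what happens for the identity design and in more complex models, and later conjectured that the marginal likelihoods of ridge, lasso and group lasso are always quasiconcave [6, Conjecture 1]. For Gaussian priors, multiple maxima are known from the study of variance components, where they can be counted because the likelihood equations are rational [7], [8]. This approach is unavailable for the Laplace prior. Fan et al. [9] studied critical points for parametric priors in the high-dimensional limit of i.i.d. designs, and Stephenson et al. [10] studied quasiconvexity of cross-validation for ridge regression. The closest worst-case result is that of Mairal and Yu [11], who showed that the lasso solution path can have $(3^d+1)/2$ linear pieces. The marginal likelihood is a sum of integrals over $2^d$ orthants, so it is not evident that its complexity is even polynomial.

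In this study, we determine up to constant factors the worst-case number of local maxima of a given depth. The answer has the exponent $3/2$ for general designs and $1/5$ for orthogonal designs. Thus the marginal likelihood of the lasso can be far from quasiconcave, and can have more maxima than that of any ridge model of the same size. Nevertheless, the number of its peaks never shows the exponential growth of the solution path.

Section 2 defines the model and the peaks. Section 3 proves the main theorem, and Sect. 4 locates the peaks. Orthogonal designs are treated in Sect. 5 for arbitrary data and in Sect. 6 for noisy sparse signals. Sections 7 and 8 contain the discussion and the conclusion.

## 2. Multi-Parameter Lasso Model

For $y\in\mathbb R^n$ and a nonzero matrix $X\in\mathbb R^{n\times d}$ with columns $a_1,\dots,a_d$, consider

$$p(y|w)=(2\pi)^{-n/2}e^{-\|y-Xw\|^2/2},\qquad p(w|\lambda)=(\lambda/2)^de^{-\lambda\|w\|_1}.\tag{1}$$

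Any known noise variance reduces to this case by rescaling. Let

$$Z(\lambda)=\int p(y|w)p(w|\lambda)\,dw,\qquad \ell(\lambda)=\log Z(\lambda).$$

Then $Z(0+)=0$ and $Z(\infty)=p(y|0)$. Writing $\langle\cdot\rangle$ for the posterior expectation at $\lambda$, we have

$$\ell'(\lambda)=d/\lambda-\langle\|w\|_1\rangle.\tag{2}$$

The EM update $\lambda\mapsto d/\langle\|w\|_1\rangle$ is an increasing map whose fixed points are the stationary points of $\ell$. Its iterates therefore never pass a stationary point.

**Definition 1:** Let $N_\delta(X,y)$ be the supremum of the integers $J$ for which there are $0<v_0<p_1<v_1<\dots<p_J<v_J$ with

$$\ell(p_i)\ge\max\{\ell(v_{i-1}),\ell(v_i)\}+\delta\qquad(i=1,\dots,J).$$

We may and do take $p_i$ to maximize $\ell$ on $[v_{i-1},v_i]$. We call these local maxima *$\delta$-peaks*.

Adjacent $\delta$-peaks are separated by a Bayes factor of at least $e^\delta$. This is the usual way of counting maxima by persistence [12].

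Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. Number of Peaks for General Designs

**Theorem 1 (Main Result):** Let $\rho=\min(n,d)$ exceed an absolute constant, and let $1\le\delta\le\rho/(\log\rho)^2$. Then

$$c\,\frac{\rho^{3/2}}{\sqrt\delta}\ \le\ \sup_{X,y}N_\delta(X,y)\ \le\ C\,\frac{\rho^{3/2}}{\sqrt\delta}.\tag{3}$$

The upper bound holds for every design of rank at most $\rho$, whatever its size.

(Proof of Theorem 1)

For the upper bound, we show that peaks have width at least of order $\sqrt{\delta/\rho}$ in $\log\lambda$, and that peaks of comparable posterior variance occupy only $O(\rho)$ unit intervals. Define

$$m=X\langle w\rangle,\quad r=y-m,\quad k=m^\top r,\quad \mu=\lambda\langle w\rangle,\quad \sigma=\langle\operatorname{sgn}w\rangle,$$

all of which are functions of $\lambda$.

**Lemma 1:** Let $\operatorname{rank}X\le\rho$, and let $\lambda,\lambda'$ be stationary points of $\ell$.

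(i) At $\lambda$, we have $k=\operatorname{tr}\operatorname{Cov}(Xw\,|\,y)\le3\rho$ and $\|\mu\|,\|\sigma\|\le2\rho$.

(ii) $|m(\lambda)^\top r(\lambda')|\le3(\lambda'/\lambda)\max\{k(\lambda),k(\lambda')\}$.

(iii) $\ell(e^{-u}\lambda)\ge\ell(\lambda)-15k(\lambda)u^2$ for $|u|\le1$.

(iv) If $\ell$ takes a value at most $\ell(\lambda)-1$ to the right of $\lambda$, then $k(\lambda)\ge1/16$.

(Proof of Lemma 1)

Integration by parts in the posterior gives

$$X^\top r=\lambda\sigma,\qquad \langle (Xw)^\top(y-Xw)\rangle=\lambda\langle\|w\|_1\rangle-d=0.\tag{4}$$

The second identity says that $k=\operatorname{tr}\operatorname{Cov}(Xw|y)$.

We use the scale mixture representation of the Laplace distribution [3], [13]. Let the $\gamma_j$ be independent with density $e^{-\gamma/2}/2$, and let $w_j|\gamma_j\sim\mathcal N(0,\gamma_j/\lambda^2)$. Put $W=\lambda^{-2}X\operatorname{diag}(\gamma)X^\top$, $K=I+W$, and

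$$R_j=\gamma_j\lambda^{-2}(a_j^\top K^{-1}y)^2,\qquad L_j=\gamma_j\lambda^{-2}a_j^\top K^{-1}a_j\in[0,1).$$

Up to a constant, the log likelihood given $\gamma$ is $f=-\frac12y^\top K^{-1}y-\frac12\log\det K$. It satisfies $2\gamma_j\,\partial f/\partial\gamma_j=R_j-L_j$. Hence $-\lambda\ell'=\sum_j\langle R_j-L_j\rangle$, and stationarity gives

$$D\equiv\sum_j\langle R_j\rangle=\sum_j\langle L_j\rangle=\langle\operatorname{tr}WK^{-1}\rangle\le\rho.$$

Since $WK^{-1}=\operatorname{Cov}(Xw|\gamma,y)$, we also have $D\le k$.

Integrating by parts in $\gamma_j$ yields $\langle\gamma_j\rangle=2+\langle R_j-L_j\rangle$. Given $\gamma$ and $y$, the variable $\lambda w_j$ is Gaussian with squared mean $\gamma_jR_j$ and variance $\gamma_j(1-L_j)$. The expected sign of a Gaussian variable is bounded in modulus by the ratio of the modulus of its mean to its standard deviation. The Cauchy–Schwarz inequality therefore gives

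$$\mu_j^2\le(2+\langle R_j\rangle)\langle R_j\rangle,\qquad \sigma_j^2\le\Big\langle\min\Big\{1,\frac{R_j}{1-L_j}\Big\}\Big\rangle\le\langle R_j+L_j\rangle.\tag{5}$$

Thus $\|\mu\|^2\le(2+D)D$, $\|\sigma\|^2\le2D$, and $|\mu_j|\le\sqrt{2\langle R_j\rangle}+\langle R_j\rangle$. Mark quantities at $\lambda'$ by primes. Using (4) and $|\sigma_j'|\le1$, we obtain

$$|m^\top r'|=\frac{\lambda'}{\lambda}|\mu^\top\sigma'|\le\frac{\lambda'}{\lambda}\big(2\sqrt{DD'}+D\big).$$

This proves (ii). Taking $\lambda'=\lambda$ completes the proof of (i).

For (iii), diagonalize $W$, with eigenvalues $s_i$, and let $y_i$ be the corresponding coordinates of $y$. Regard $f$ at $e^{-u}\lambda$ as a function of $u$, and put

$$h_i=\frac{s_ie^{2u}}{1+s_ie^{2u}},\qquad A=\sum_i\{y_i^2h_i(1-h_i)+h_i\}.$$

Then $f'=\sum_i\{y_i^2h_i(1-h_i)-h_i\}$, $|f''|\le2A$ and $|A'|\le2A$. Moreover, $\langle f'(0)\rangle=0$ and $\langle A(0)\rangle=2D$. By Jensen's inequality,

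$$\ell(e^{-u}\lambda)-\ell(\lambda)\ge\langle f(u)-f(0)\rangle\ge-2e^2Du^2\ge-15ku^2.$$

For (iv), let $0<t<1$. Since $Z(\lambda/t)/Z(\lambda)=\langle p(y|tw)/p(y|w)\rangle$, Jensen's inequality and (4) give

$$\ell(\lambda/t)-\ell(\lambda)\ge-\tfrac12(1-t)^2(\|m\|^2+k).\tag{6}$$

The hypothesis thus implies $\|m\|^2+k\ge2$. We may suppose that $k\le1$. Then $1\le\|m\|^2\le3s$, where $s=\|X\|_{\rm op}^2/\lambda^2$.

Testing $W$ on the leading left singular vector of $X$ shows that $\|W\|_{\rm op}\ge s\sum_j\omega_j\gamma_j$ for a fixed probability vector $\omega$. By concavity of $x/(1+x)$,

$$k\ge D\ge\sum_j\omega_j\Big\langle\frac{s\gamma_j}{1+s\gamma_j}\Big\rangle\ge\frac14\min_j\mathbb P(\gamma_j\ge1\,|\,y).$$

Given $w$ and $y$, the density of $\gamma_j$ is proportional to the $\chi_1^2$ density times the nondecreasing function $\exp(-\lambda^2w_j^2/2\gamma_j)$. Hence $\mathbb P(\gamma_j\ge1|y)\ge\mathbb P(\chi_1^2\ge1)>1/4$. □

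The next lemma converts well-separated stationary points into linearly independent vectors.

**Lemma 2:** Let $y=m_i+r_i$ for $i=1,\dots,J$, where the $m_i$ lie in a subspace of dimension at most $\rho$. Suppose that, for some $\kappa>0$,

$$\kappa\le m_i^\top r_i\le2\kappa,\qquad |m_i^\top r_j|\le5^{-(j-i)}\kappa\quad(i<j).$$

Then $J\le7\rho+6$.

(Proof of Lemma 2)

Put $\alpha_j=y^\top r_j$. Define symmetric matrices by $A_{ij}=\alpha_j$ and $E_{ij}=m_i^\top r_j$ for $i\le j$. The Gram matrix of the $r_i$ is $A-E$, so $A\succeq E$. Diagonal dominance gives

$$\tfrac12\kappa I\preceq E\preceq\tfrac52\kappa I.$$

Testing $A\succeq E$ on $e_i-e_{i+1}$, where the $e_i$ are the coordinate vectors, gives $\alpha_i-\alpha_{i+1}\ge\kappa$.

Let $x_l=e_{7l-6}-e_{7l}$ for $1\le l\le\lfloor J/7\rfloor$. Then $x_l^\top Ax_l=\alpha_{7l-6}-\alpha_{7l}\ge6\kappa$, and $x_l^\top Ax_{l'}=0$ for $l\ne l'$. On the span of the $x_l$, we therefore have

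$$x^\top(A-E)x\ge(3-\tfrac52)\kappa\|x\|^2.$$

Hence the vectors $r_{7l-6}-r_{7l}=m_{7l}-m_{7l-6}$ are linearly independent, and $\lfloor J/7\rfloor\le\rho$. □

Fix a family of $\delta$-peaks with $\delta\ge1$. By Lemma 1, each has $1/16\le k\le3\rho$. Consider those with $\kappa\le k<2\kappa$, where $\kappa$ is a power of two.

Partition the $\log\lambda$ axis into unit intervals. Among the intervals containing such a peak, take every fifth one and choose such a peak in it. This gives $\lambda_1>\lambda_2>\cdots$ with $\lambda_i/\lambda_{i+1}\ge e^4>30$. By Lemma 1(ii), these points satisfy the hypotheses of Lemma 2. Thus at most $5(7\rho+6)$ intervals are occupied.

By Lemma 1(iii), two of the peaks under consideration are at least $\min\{1,\sqrt{\delta/(30\kappa)}\}$ apart in $\log\lambda$. Summing over $\kappa$ gives

$$N_\delta(X,y)\le C\rho\sum_\kappa\big(1+\sqrt{\kappa/\delta}\big)\le C\rho\log(2\rho)+C\rho^{3/2}/\sqrt\delta.\tag{7}$$

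This proves the upper bound in (3). The lower bound follows from the next lemma by adding zero rows or columns.

**Lemma 3:** For large $d$ and $1\le\delta\le d/(\log d)^2$, there are an invertible $X\in\mathbb R^{d\times d}$ and $y\in\mathbb R^d$ with $N_\delta(X,y)\ge cd^{3/2}/\sqrt\delta$.

Appendix A gives the construction. □

## 4. Location of the Peaks

The peaks can be located from the singular value decomposition $X=\sum_is_iu_iv_i^\top$, where $s_i>0$. Let $\rho=\operatorname{rank}X$ and

$$\mathcal S=\big\{s_i|u_i^\top y|,\ \ s_i/|u_i^\top y|\ :\ u_i^\top y\ne0\big\}.$$

Let $\mathcal G$ consist of $\infty$ and those points $\exp\{j/(7\sqrt\rho)\}$, $j\in\mathbb Z$, that are within a factor $64\rho^2$ of $\mathcal S$.

**Theorem 2:** Every $1$-peak is within a factor $32\rho^2$ of a point of $\mathcal S$. Moreover,

$$|\mathcal G|\le C\rho^{3/2}\log(2\rho),\qquad \max_{\lambda\in\mathcal G}\ell(\lambda)\ge\sup_{\lambda>0}\ell(\lambda)-1.$$

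(Proof of Theorem 2)

At a $1$-peak, put $\tilde\mu_i=v_i^\top\mu$, $\tilde\sigma_i=v_i^\top\sigma$ and $t_i=s_i/\lambda$. By (4), $u_i^\top m=t_i\tilde\mu_i$ and $u_i^\top r=\tilde\sigma_i/t_i$. Thus $\sum_i\tilde\mu_i\tilde\sigma_i=k\ge1/16$, and some index has $\tilde\mu_i\tilde\sigma_i\ge1/(16\rho)$.

For this index, the two numbers have the same sign. By Lemma 1(i), their moduli lie in $[1/(32\rho^2),2\rho]$. Therefore

$$|u_i^\top y|=t_i|\tilde\mu_i|+|\tilde\sigma_i|/t_i$$

is within a factor $32\rho^2$ of $\max(t_i,1/t_i)$. This proves the first assertion.

The bound on $|\mathcal G|$ follows from $|\mathcal S|\le2\rho$. If $\sup\ell>\ell(\infty)+1$, then the supremum is attained at a $1$-peak. By Lemma 1(i) and (iii), the nearest point of $\mathcal G$ loses less than one. □

In the model of [5], $s_1/|u_1^\top y|=1/|\bar x|$, where $\bar x$ is the sample mean. This is the leading term of the estimator found there.

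## 5. Number of Peaks for Orthogonal Designs

**Theorem 3:** There is an absolute constant $c_0>0$ such that, if $X^\top X$ is a positive multiple of $I_d$ and $1\le\delta\le c_0d$, then

$$c\,(d/\delta)^{1/5}\le\sup_yN_\delta(X,y)\le C\,(d/\delta)^{1/5}.\tag{8}$$

(Proof of Theorem 3)

Completing the square and rescaling $\lambda$, we may assume that $X=I_d$. By symmetry, we may take all $y_i\ge0$. Up to a constant, $\ell(\lambda)=\sum_iL(\lambda,y_i)$, where, as in [5, Lemma 1],

$$L(\lambda,y)=\log\Big[\frac\lambda2\{M(\lambda-y)+M(\lambda+y)\}\Big],\qquad M(x)=\int_0^\infty e^{-xu-u^2/2}du.$$

We write $\partial$ for the derivative in the first argument. Define $\chi(x)=-M'(x)/M(x)-(-x)_+$ and

$$V(\lambda,y)=\begin{cases}(1+y^2)/\lambda^3&(y\le\lambda/2),\\ 1/(1+\lambda-y)&(\lambda/2<y\le\lambda),\\ 1+y-\lambda&(y>\lambda).\end{cases}$$

The following estimates are proved in Appendix B.

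**Lemma 4:** For $\lambda\ge1$ and $y\ge0$,

$$cV(\lambda,y)\le C\lambda^{-3}-\partial L(\lambda,y),\tag{9}$$

$$\int_\lambda^\infty(t-\lambda)|\partial^jL(t,y)|\,dt\le CV(\lambda,y)\qquad(j=3,6),\tag{10}$$

$$-\partial L(\lambda,y)=(y-\lambda)_++\chi(\lambda-y)+O(1/\lambda).\tag{11}$$

If also $y\le\lambda/2$, then

$$\partial L(\lambda,y)=\frac{2(1-y^2)}{\lambda^3}-\frac{2(y^4-10y^2+5)}{\lambda^5}+O\Big(\frac{1+y^6}{\lambda^7}\Big).\tag{12}$$

The function $\chi$ has bounded variation. It equals $1/x+O(x^{-3})$ as $x\to\infty$, and is $O(e^{-x^2/4})$ as $x\to-\infty$.

Put $P=d/\delta$. We first dispose of small and large $\lambda$.

A density on $\mathbb R$ proportional to $e^{-w^2/2}$ times a log-concave function has variance at most one [14]. Hence $\partial^2L=\operatorname{Var}|w|-\lambda^{-2}<0$ for $\lambda<1$, and $(0,1]$ contains at most one peak.

For $\lambda\ge1$, (9) gives $\ell'\le Cd/\lambda^3$. Between two peaks, $\ell$ must rise by $\delta$. Thus peaks in $[1,\infty)$ are at least $c/P$ apart, and at most one exceeds $C\sqrt P$.

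Now let $R\in[1,C\sqrt P]$ be a power of two, and let $\lambda_1$ be the first peak in $[R,2R)$, if there is one. Since $\ell'(\lambda_1)=0$, summing (9) and (10) over the data yields

$$\int_{\lambda_1}^\infty(t-\lambda_1)|\ell^{(j)}(t)|\,dt\le Cd/R^3\qquad(j=3,6).\tag{13}$$

The other peaks in $[R,2R)$ are covered by $O(\log P)$ intervals $[\lambda_1+u,\lambda_1+2u]$, where $u\in[c/P,R]$ is a power of two.

Suppose that such an interval contains at least $5J$ peaks. It then contains $J$ disjoint intervals $I$, each spanned by five peaks. By Rolle's theorem, each of $\ell',\dots,\ell^{(5)}$ vanishes somewhere in $I$. Hence

$$\delta\le|I|^{j-1}\int_I|\ell^{(j)}|\qquad(j=3,6).$$

Take $j$th roots and sum over $I$. Hölder's inequality and (13) give

$$J\le C(Pu^{j-2}/R^3)^{1/j}.$$

Summing over $u$, we find that the number of peaks in $[R,2R)$ is at most

$$C\log P+C\min\{(P/R^2)^{1/3},(PR)^{1/6}\}.$$

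The minimum equals $P^{1/5}$ at $R=P^{1/5}$ and decays geometrically on both sides. The sum over $R$ is therefore at most $C(\log P)^2+CP^{1/5}\le CP^{1/5}$.

The next lemma, proved in Appendix C, supplies the matching data.

**Lemma 5:** For $1\le\delta\le c_0d$, there is $y\in\mathbb R^d$ with $N_\delta(I_d,y)\ge c(d/\delta)^{1/5}$. □

## 6. Sparse Signals in Gaussian Noise

The data in Lemma 5 are finely tuned. The next theorem shows that multimodality also occurs for random data, with depth proportional to $d$.

**Theorem 4:** Let $g$ be continuous on $[1,T]$ and let $\varepsilon>0$. There are $R,a>0$ and a distribution $\pi$ with $\pi(\{0\})\ge1-\varepsilon$ for which the following holds. If $X=I_d$ and the $y_i$ are i.i.d. from $\pi*\mathcal N(0,1)$, then almost surely, for all large $d$,

$$\sup_{1\le u\le T}\left|\frac{\ell(Ru)-\ell(R)}{ad}-\{g(u)-g(1)\}\right|\le\varepsilon.$$

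(Proof of Theorem 4)

By approximation, we may assume that $g\in C_c^\infty(0,\infty)$. For small $a_0>0$, the measure $d\nu=(120x^{-7}-a_0g'''(x))\,dx$ on $[1,\infty)$ is positive. It satisfies

$$\int(x-u)_+\,d\nu(x)=4u^{-5}-a_0g'(u)\qquad(u\ge1).$$

Let $\pi$ be the image of $R^{-6}\nu$ under $x\mapsto Rx$, completed to a probability measure by an atom at zero.

For standard normal $y$, (12) gives $\mathbb E\,\partial L(\lambda,|y|)=4\lambda^{-5}+O(\lambda^{-7})$. Here the event $|y|>\lambda/2$ is negligible by (11). Applying (11) to the nonzero signals, we obtain

$$\mathbb E\,\partial L(Ru,|y_1|)=R^{-5}\Big\{4u^{-5}-\int(x-u)_+d\nu\Big\}+O(R^{-6})=a_0R^{-5}g'(u)+O(R^{-6}).$$

This holds uniformly on $[1,T]$, with constants that may depend on $g$ and $T$.

Integrate with respect to $\lambda=Ru$, put $a=a_0R^{-4}$, and choose $R$ large. Since $|\partial L|\le C(1+|y|)$, the strong law of large numbers holds uniformly in $u$, and the theorem follows. □

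## 7. Discussion

### 7.1 Comparison with $L_2$ Regularization

For the Gaussian prior with variance $v$, the log marginal likelihood is, up to a constant,

$$-\frac12\sum_{i=1}^{\rho}\Big\{\log(1+vs_i^2)+\frac{(u_i^\top y)^2}{1+vs_i^2}\Big\}.$$

Its stationary points are roots of a polynomial of degree $2\rho-1$. There are thus at most $\rho$ local maxima in $(0,\infty)$, and at most one when all $s_i$ are equal. Theorems 1 and 3 show that the similarity between the two regularizers found in [5] does not extend to high dimensions.

There is also a consequence for automatic relevance determination, namely the event that the estimate of $\lambda$ is infinite. The criterion in [6, Theorem 2] is derived from the expansion of $Z$ at infinity under the assumption of quasiconcavity. Theorem 3 shows that this assumption fails even for whitened features.

### 7.2 Other Norms

Lemma 2 is not specific to the lasso. It shows that no other norm, including those of the group lasso, produces substantially more than $d^{3/2}$ peaks.

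**Theorem 5:** Replace the prior in (1) by a density proportional to $\lambda^de^{-\lambda h(w)}$, where $h$ is any norm. For $\rho=\operatorname{rank}X$ and $1\le\delta\le d$,

$$N_\delta(X,y)\le C\rho\sqrt{d/\delta}\,(\log 2d)^2.$$

(Proof of Theorem 5)

At a stationary point, $\lambda\langle h(w)\rangle=d$. The second identity in (4) and the inequality (6) remain valid. Also, $X^\top r=\lambda\langle\nabla h\rangle$ has dual norm at most $\lambda$. Hence

$$|m(\lambda)^\top r(\lambda')|\le d\lambda'/\lambda,\qquad k\le d.$$

Jensen's inequality gives $\ell(e^u\lambda)-\ell(\lambda)\ge d(1+u-e^u)$. A unit interval of $\log\lambda$ therefore contains at most $C\sqrt{d/\delta}$ peaks.

Integrate by parts in the direction $v=\langle w\rangle$, for which $|\lambda\partial_vh|\le\lambda h(v)\le d$. This gives

$$\|m\|^2=\operatorname{Var}(m^\top Xw)+\operatorname{Cov}(m^\top Xw,\lambda\partial_vh)\le k\|m\|^2+d\sqrt k\,\|m\|.$$

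At a peak with $k\le1/2$, (6) gives $\|m\|\ge1$, so $k\ge1/(4d^2)$. There are thus $O(\log2d)$ dyadic classes $\kappa\le k<2\kappa$. In each class, Lemma 2 applies to peaks whose successive ratios exceed $5d/\kappa$. Each class therefore occupies $O(\rho\log2d)$ unit intervals. □

### 7.3 Remaining Questions

Our upper bounds concern peaks of depth at least one, and do not count arbitrarily shallow local maxima. The designs in Lemma 3 are very ill-conditioned, and the order for designs with a bounded condition number is not determined here. We have also assumed throughout that the noise variance is known.

## 8. Conclusion

The worst-case number of peaks of the lasso marginal likelihood is of order $\min(n,d)^{3/2}$ in general and of order $d^{1/5}$ for orthogonal designs. Local algorithms can therefore miss the empirical Bayes estimator even for the identity design. On the other hand, a grid read off from the singular value decomposition always attains the maximal evidence within a factor $e$.

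## Appendix A: Proof of Lemma 3

As in [11], we use widely separated scales. There will be of order $d$ scales, each carrying of order $\sqrt{d/\delta}$ peaks. The coordinates that create the peaks are reused at many scales, which makes the total superlinear.

**(i) A polygonal function.** Put $\eta=1/64$, $h=\sqrt{A\delta/d}$ and $q=\lfloor\eta/h\rfloor$, where $A\ge1$ is a large absolute constant. For large $d$, we have $10\le q\le\eta\sqrt d$.

Let $x_j=\frac12+jh$ for $|j|\le q$. The piecewise linear interpolant of $e^x$ at these nodes is the restriction to $[x_{-q},x_q]$ of a convex function

$$\varphi(x)=c_1+c_2|x|+\sum_{|j|<q}\alpha_j|x-x_j|,\qquad \alpha_j=e^{x_j}\frac{\cosh h-1}{h}\in(0,h].$$

Here $\sum_j\alpha_j\le2\eta$, and $c_2$ is the average of the two end slopes. Evaluating at $x=1/2$ shows that $c_1,c_2\ge3/4$. Put $\psi(s,z)=\sum_j\alpha_j|z-x_js|$.

**(ii) The design.** Take $\lfloor d/(8q)\rfloor$ disjoint groups of coordinates of $w$. Each group $g$ consists of $q$ pairs, written as $(c_1s_i,c_2z_i)$, and $2q-1$ further coordinates $w_{g,j}$, $|j|<q$. Number the pairs group by group as $i=1,\dots,B$. Then $d/16\le B\le d/8$.

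Let the vector $\xi\in\mathbb R^{d-2B}$ list all unused coordinates of $w$ and all differences

$$w_{g,j}-\alpha_j\sum_{i\in g}(z_i-x_js_i).$$

Then $(s,z,\xi)$ is a linear coordinate system on $\mathbb R^d$. On the subspace $\xi=0$,

$$\|w\|_1=\sum_i(c_1|s_i|+c_2|z_i|)+\sum_g\psi\Big(\sum_{i\in g}(s_i,z_i)\Big).\tag{A·1}$$

Put $k_i=d-2(B-i)\in[d/2,d]$ and $T_i=\varepsilon^{-3i}$, where $\varepsilon>0$ will tend to zero last. Define the rows of $X$ and the entries of $y$ by the $d$ squares in

$$\|y-Xw\|^2=\|\xi\|^2+\sum_{i=1}^B\Big\{\varepsilon^{-2}\Big(\frac{s_i}{T_i}-k_i\Big)^2+\Big(\frac{\varepsilon z_i}{T_i}-\frac1\varepsilon\Big)^2\Big\}.$$

**(iii) The limit at one scale.** Fix $i$ and write $k=k_i$. Set $\lambda=\Lambda/T_i$ with $\Lambda>e^{-x_{q-1}}$, and replace $w$ by $T_iw$ in the integral defining $Z$. Up to constants independent of $\Lambda$, the factors of the likelihood behave as follows when $\varepsilon\to0$.

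- The factors for $\xi$ and for the pairs $l<i$ are Gaussian densities whose means and variances tend to zero.
- The factor for $s_i$ is the density of $\mathcal N(k,\varepsilon^2)$.
- The factor for $z_i$ increases to $e^{z_i}$.
- The factor for a pair $l>i$ tends to one and is at most $\exp\{d\varepsilon(|s_l|+|z_l|)\}$.

When the variables of the first two kinds equal their limiting values, (A·1) gives

$$\|w\|_1\ge k\varphi(z_i/k)+\tfrac12\sum_{l>i}(|s_l|+|z_l|).$$

Deviations from those values change $\|w\|_1$ at most linearly. Since $\Lambda\varphi'(\infty)>1$, dominated convergence applies.

In the limit, substitute $z_i=kx$ and rescale the later pairs by $1/\Lambda$. The later groups then contribute only a constant. Thus $Z(\Lambda/T_i)$, normalized independently of $\Lambda$, converges to

$$Z_i(\Lambda)=\int_{\mathbb R} e^{kG_\Lambda(x)}F_\Lambda(x)\,dx,\qquad G_\Lambda(x)=1+\log\Lambda+x-\Lambda\varphi(x),$$

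where

$$F_\Lambda(x)=\mathbb E\exp\Big\{-\sum_{|l|<q}\alpha_l\big(|t_l+\zeta_l|-|t_l|\big)\Big\},\qquad t_l=\Lambda k(x-x_l).$$

Here $\zeta_l$ is the sum of $z-x_ls$ over the later pairs $(s,z)$ in the group of $i$. These $s$ and $z$ are independent Laplace variables with rates $c_1$ and $c_2$.

**(iv) Control of $F_\Lambda$.** Fix $|j|\le q-3$ and let $\Lambda=e^{-x_j+u}$ with $u\in\{0,\pm h/2\}$. Then $\Lambda\ge1/2$. Put $\nu(x)=1+|x-x_j|/h$ and

$$F_*=\mathbb E\exp\Big\{-\sum_l\alpha_l\operatorname{sgn}(j-l)\zeta_l\Big\}.$$

We claim that

$$\tfrac12e^{-5\nu(x)}\le F_\Lambda(x)/F_*\le2e^{5\nu(x)}.\tag{A·2}$$

Let $\widehat{\mathbb E}$ denote expectation under the tilt defining $F_*$, and let $S$ be the sum of $|s|+|z|$ over the pairs involved. Under this tilt, the variables remain independent and two-sided exponential, with both rates at least $1/2$. There are at most $2q$ of them, so

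$$|\zeta_l|\le S,\qquad\widehat{\mathbb E}S\le4q,\qquad\widehat{\mathbb E}e^{S/4}\le4^q.$$

We have $F_\Lambda/F_*=\widehat{\mathbb E}e^{-\Xi}$, where

$$\Xi=\sum_l\alpha_l\{|t_l+\zeta_l|-|t_l|-\operatorname{sgn}(j-l)\zeta_l\}.$$

Each term has modulus at most $2hS$. It vanishes unless $x_l$ lies between $x$ and $x_j$, endpoints included, or $|x-x_l|\le2S/k$. Hence

$$|\Xi|\le2hS\min\{2q,\ 2\nu+4S/(kh)\}.$$

The event $S\le16q$ has tilted probability at least $3/4$, and $|\Xi|\le5\nu$ on it. On its complement, $|\Xi|\le S/8$ and

$$\widehat{\mathbb E}[e^{S/8};S>16q]\le4^qe^{-2q}\le1.$$

This proves (A·2).

**(v) The peaks.** The function $G_\Lambda$ is concave and is linear between consecutive nodes. Its value at $x_l$ is $1+v-e^v$, where $v=u+(l-j)h$. Note that $kh^2\ge A\delta/2$ is large.

For $u=0$, we have $G_\Lambda(x)\ge-h|x-x_j|$ when $|x-x_j|\le h$. Integrating over $|x-x_j|\le1/(kh)$ gives

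$$Z_i(e^{-x_j})\ge cF_*/(kh).$$

For $u=\pm h/2$, the values at the two nodes with $|v|=h/2$ are at most $-h^2/9$. They drop by at least $h^2/2$ at the next nodes. Concavity gives $G_\Lambda\le-h^2\nu/18$ on $\mathbb R$, and hence

$$Z_i(e^{-x_j\pm h/2})\le CF_*he^{-kh^2/18}.$$

The ratio of these bounds is at least $ce^{kh^2/18}/(kh^2)$. This exceeds $e^{\delta+1}$ if $A$ is large.

Only finitely many values of $Z$ are involved. For sufficiently small $\varepsilon$, each of the $B$ scales therefore carries $2q-5$ peaks of depth $\delta$, in disjoint ranges of $\lambda$. Between adjacent ranges, keep the lower of the two end valleys. The total is $B(2q-5)\ge cd^{3/2}/\sqrt\delta$. □

## Appendix B: Proof of Lemma 4

For $y\le\lambda/2$, we have $L=\Phi(y^2/\lambda^2,1/\lambda^2)$, where

$$\Phi(\alpha,\beta)=\log\int_0^\infty\cosh(\sqrt\alpha\,u)e^{-u-\beta u^2/2}du.$$

This function is smooth on $[0,1/4]\times[0,1]$ and satisfies $\Phi(\alpha,0)=-\log(1-\alpha)$. Its quadratic Taylor polynomial at the origin is

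$$\alpha-\beta+\tfrac12(\alpha^2-10\alpha\beta+5\beta^2).$$

Since $\lambda\partial=-2(\alpha\partial_\alpha+\beta\partial_\beta)$, we obtain (12) and

$$-\partial L\ge\frac{2y^2-C}{\lambda^3},\qquad|\partial^jL|\le\frac{C(1+y^2)}{\lambda^5}\quad(j=3,6).\tag{A·3}$$

Next put $F=\log M$. Up to sign, its derivatives are the cumulants of the density proportional to $e^{-xu-u^2/2}$ on $u>0$. For $x\ge0$, it follows that $|F^{(j)}(x)|\le C(1+x)^{-j}$ for $1\le j\le6$. Both $M(x)$ and $-F'(x)$ are positive and equal $1/x+O(x^{-3})$ as $x\to\infty$. For $x\le0$,

$$F(x)=x^2/2+\log\int_x^\infty e^{-t^2/2}dt,$$

and the first six derivatives of the last term are $O(e^{-x^2/4})$. These facts prove the assertions about $\chi$.

Write

$$L=\log(\lambda/2)+F(\lambda-y)+\log(1+e^Q),\qquad Q=F(\lambda+y)-F(\lambda-y)\le0.$$

For $1\le j\le6$, the preceding estimates give

$$|\partial^jQ|\le C(1+\lambda-y)^{-j},\quad e^Q\le C(1+\lambda-y)/\lambda\qquad(y\le\lambda),$$

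$$|\partial^jQ|\le C(1+y-\lambda),\quad e^Q\le Ce^{-(y-\lambda)^2/2}/\lambda\qquad(y>\lambda).$$

The first six derivatives of $\log(1+e^Q)$ with respect to $Q$ are $O(e^Q)$. The chain rule therefore yields (11) and

$$|\partial^jL|\le C\{\lambda^{-3}+(1+|\lambda-y|)^{-3}\}\qquad(j=3,6).\tag{A·4}$$

To prove (10), use (A·3) for $t\ge2y$ and (A·4) for $t<2y$. The first range contributes at most $C(1+y^2)/\max(\lambda,2y)^3\le CV$. The second range is nonempty only if $y>\lambda/2$. In that case, it contributes at most

$$C/\lambda+C\int_\lambda^\infty\frac{t-\lambda}{(1+|t-y|)^3}\,dt\le CV.$$

Finally, (9) follows from (A·3) when $y\le\lambda/2$. Let $y>\lambda/2$. The posterior law of $|w|$ has a monotone likelihood ratio in $y\ge0$, so $-\partial L=\langle|w|\rangle-1/\lambda$ is nondecreasing in $y$. Comparing with $y=\lambda/2$ gives $C\lambda^{-3}-\partial L\ge1/(2\lambda)$. Since the posterior probability of $w>0$ is at least $1/2$, we conclude that

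$$3(C\lambda^{-3}-\partial L)\ge\langle|w|\rangle\ge-\tfrac12F'(\lambda-y)\ge cV.\qquad\square$$

## Appendix C: Proof of Lemma 5

Most of the data will be zero. They contribute approximately $2d/\lambda^3$ to $\ell'$. The remaining data subtract a piecewise linear function that crosses this curve many times.

Let $R=(d/\delta)^{1/5}$, and let $\Delta\ge120$ be a large absolute constant. By decreasing $c_0$, we may take $R$ as large as needed in terms of $\Delta$. The constants in $O(\cdot)$ below do not depend on $\Delta$. On $[R,3R]$, define

$$G(t)=\frac{2d}{t^3}-\frac{24d\log R}{t^5}-\frac{\delta\Delta^2}{1000}.$$

Continue $G$ beyond $3R$ by the parabola that matches its value and slope there and is tangent to the horizontal axis. Set $G=0$ after the point of tangency. The second derivative of this parabola is $(1+o(1))\delta/27$ as $R\to\infty$. Thus $G$ is convex and $C^1$, and $\delta/30\le G''\le25\delta$ almost everywhere on its support.

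Put

$$t_l=R+l\Delta,\qquad b_l=\lceil G(t_l)/\Delta\rceil\quad(l\ge0),\qquad n_l=b_{l-1}-2b_l+b_{l+1}\quad(l\ge1).$$

Rounding before taking differences keeps the accumulated error bounded, as in sigma-delta quantization [15].

If $G(t_l)>0$, then $n_l\ge\delta\Delta/60-2\ge0$. Otherwise $n_l=b_{l-1}\ge0$. Moreover, $\sum_ln_l=b_0-b_1=O(\delta R)$, which is less than $d$. Let $y$ have $n_l$ entries equal to $t_l$, and let its other entries be zero. The function

$$U(\lambda)=\sum_ln_l(t_l-\lambda)_+$$

is linear between the knots and satisfies $U(t_l)=\Delta b_l$.

Let $2R\le\lambda\le3R$. By (11) and (12),

$$\ell'(\lambda)=\frac{2d}{\lambda^3}-U(\lambda)-\sum_ln_l\chi(\lambda-t_l)+O(\delta).\tag{A·5}$$

Let $\bar n_l$ be the second difference of $G(t_l)/\Delta$. The partial sums of $n_l-\bar n_l$ are bounded, and $\chi$ has bounded variation. Replacing $n_l$ by $\bar n_l$ in the last sum of (A·5) therefore costs $O(1)$.

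The terms with $t_l>\lambda-\Delta$ contribute $O(\delta\Delta)$. For the other terms, the bound $|G'''|\le C\delta/R$ on $[R,3R]$ and the expansion of $\chi$ give

$$\bar n_l=\Delta G''(\lambda)+O\Big(\frac{\delta\Delta(\lambda-t_l)}R\Big),\qquad \sum_{t_l\le\lambda-\Delta}\chi(\lambda-t_l)=\frac{\log R}{\Delta}+O(1).$$

The last sum in (A·5) thus equals $G''(\lambda)\log R+O(\delta\Delta)=24d\lambda^{-5}\log R+O(\delta\Delta)$. Consequently,

$$\ell'(\lambda)=\frac{\delta\Delta^2}{1000}-\{U(\lambda)-G(\lambda)\}+O(\delta\Delta).$$

On a cell $[t_l,t_{l+1}]\subset[2R,3R]$, write $\lambda=t_l+\tau\Delta$. The bounds on $G''$ give

$$\frac{\delta\Delta^2}{60}\tau(1-\tau)\le U(\lambda)-G(\lambda)\le\frac{25\delta\Delta^2}{2}\tau(1-\tau)+\Delta.$$

For large $\Delta$, we therefore have $\ell'\ge\delta\Delta^2/2000$ when $0\le\tau\le10^{-5}$, and $\ell'\le-\delta\Delta^2/1000$ when $1/4\le\tau\le3/4$. Enlarging $\Delta$ if necessary, every such cell contains a rise of at least $\delta$ followed by a fall of at least $\delta$.

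In each cell, select the higher of the end of the rise and the start of the fall. Between cells, select the lower of the end of the fall and the start of the next rise. Together with the two outer endpoints, these points satisfy Definition 1. There are at least $R/\Delta-2\ge c(d/\delta)^{1/5}$ cells, which proves the lemma. □
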